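\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Ebert's Asymmetric Hat Game with Indistinguishable Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
In Ebert's Hat Game each of $N$ players sees the hats of the others and then names a color or passes. The team needs a correct guess and no wrong one. The hats are independent, with a common known distribution. We ask what the team can achieve when the players are indistinguishable, so that they all apply one deterministic rule to the numbers of hats of each color they see. For three colors with any fixed positive probabilities, the best winning probability of such a rule tends to $\frac59$ as $N\to\infty$. For any numbers of players and colors we give a rule, based on Sainte-Lagu\"e apportionment, that loses at most $\frac{15}{2}$ times as often as the best such rule, provided no color has probability above $\frac12$. For $q$ equally likely colors and $q\to\infty$ we find the limiting winning probability in every range of $N$. The best team size is asymptotic to $q\log q$, and for much larger teams the winning probability falls to $\frac12$.
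\end{abstract}
\maketitle

\section{Introduction}
Ebert introduced his hat game in 1998~\cite{TE}; see Buhler~\cite{JB} for its early history. Each of $N$ players gets a hat of random color and sees every hat except his own. At the same moment, everybody names a color or passes. The team wins when somebody names his own color and nobody names a wrong one.

Lenstra and Seroussi~\cite{HL} described strategies by means of strong coverings. For $q$ equally likely colors they showed that the best winning probability is at most $\frac{N}{N+q-1}$, and that it tends to $1$ when $q$ is fixed and $N\to\infty$. The game with three players and three equally likely colors is solved in~\cite{GU,MK}. Tantipongpipat~\cite{TA} solved it for three players and any number of equally likely colors. He also gave a strategy for $N$ players that is asymptotically optimal as $q\to\infty$, with numerical evidence that it stays so when $N$ is linear in $q$.

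Van Uem~\cite{TU} solved the asymmetric game with three players and three colors, where the probabilities of the colors may differ. He found three regions of probabilities, A, B and C. In A and B his optimal strategy gives one player a special role. In C all players do the same thing, and it does not matter to them who wears which hat. This suggests a question:

\smallskip
\emph{How well can a team of any size play the asymmetric game when nobody has a special role, and how does the strategy of region C extend to such a team?}
\smallskip

We call a strategy \emph{anonymous} if all players apply the same deterministic rule to the color counts they see. For two equally likely colors, Lenstra and Seroussi~\cite[Section 4]{HL} announced that the best such strategy wins with probability tending to $\frac23$. (They call these strategies symmetric. As in~\cite{TU}, we keep that word for equal probabilities.) We know of no earlier result on this limit for three or more colors. Writing $\Psi_N$ for the best winning probability of an anonymous strategy, we obtain:

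\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|}
\hline
Colors & Result & Theorem\\
\hline
three, fixed positive probabilities & $\Psi_N\to\frac59$ & \ref{three}\\
\hline
any number, all probabilities $\le\frac12$ & $1-\Psi_N$ up to a factor $\frac{15}2$ & \ref{general}\\
\hline
infinitely many, $p_c\sim Kc^{-\alpha}$ & $1-\Psi_N\sim\alpha/\log N$ & \ref{zipf}\\
\hline
$q$ equally likely, $q\to\infty$ & limit of $\Psi_N$ in every range & \ref{sym}\\
\hline
\end{tabular}
\end{center}

Two explicit rules attain these values, and both extend the strategy of region C. One reads the counts modulo $3$. The other treats pairs of hats as seats in a parliament. The upper bound $\frac59$ comes from a packing problem on the honeycomb lattice. An ordered phase of mutually repelling dimers with coverage $\frac59$ on that lattice is known from simulations~\cite{GO}, but we know of no earlier proof that non-touching dimers cannot be packed more densely.

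Section 2 relates anonymous strategies to induced matchings. Section 3 treats three colors, section 4 arbitrary distributions, and section 5 the symmetric game with many colors. No proof uses a computer.

\section{Anonymous strategies}
The colors are $0,1,\dots,q-1$, with $q\ge2$. The hats are independent, and each has color $c$ with probability $p_c>0$. The players know these probabilities. Logarithms are natural.

The \emph{type} of a configuration is the vector $n=(n_c)$, where $n_c$ is the number of hats of color $c$. A \emph{view} is such a vector for $N-1$ hats. A player wearing color $c$ has view $n-e_c$, where $e_c$ is a unit vector. Let $P_N$ be the multinomial distribution of the type. For each view $y$ and color $c$,
\begin{equation}\label{mult}
P_N(y+e_c)=P_{N-1}(y)\,\frac{Np_c}{y_c+1}.
\end{equation}

\begin{definition}
An anonymous strategy is a function $g$ that assigns a color or `pass' to each view. A type is GOOD if the team wins on it when every player uses $g$, and BAD otherwise. The supremum over $g$ of the probability of a GOOD type is $\Psi_N$.
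\end{definition}

The configurations of BAD type form an adequate set in the sense of~\cite{TU}, and this set is invariant under all permutations of the players. It will be convenient to work with the GOOD types.

Let $G_q$ be the following infinite bipartite graph. Its \emph{upper} vertices are the vectors in $\mathbb Z^q$ with sum $N$, its \emph{lower} vertices are those with sum $N-1$, and a lower vertex $y$ is joined to $y+e_0,\dots,y+e_{q-1}$. Up to translation, $G_q$ does not depend on $N$. The group $\Gamma=\{v\in\mathbb Z^q:\sum_c v_c=0\}$ acts on it by translations.

\begin{definition}
An induced matching is a set of disjoint edges such that no other edge joins two of their ends. These ends are called covered. An induced matching in $G_q$ is periodic if it is invariant under a subgroup of finite index in $\Gamma$. Its density is the fraction of upper vertices that are covered. The supremum of these densities is $\delta_q$.
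\end{definition}

\begin{lemma}\label{match}
The GOOD types of an anonymous strategy are the upper ends of an induced matching in $G_q$. Conversely, each induced matching gives an anonymous strategy for which every covered upper vertex with positive coordinates is GOOD.
\end{lemma}
\begin{proof}
For each GOOD type $n$, choose a view $y$ and a color $c$ with $n=y+e_c$ and $g(y)=c$. For $d\ne c$ the type $y+e_d$ is BAD, because a player wearing $d$ sees $y$ and guesses $c$. So $n$ is the only GOOD neighbor of $y$. Hence the chosen views are distinct and the edges $\{y,n\}$ form an induced matching.

Conversely, put $g(y)=c$ if $\{y,y+e_c\}$ is in the matching, and pass on all other views. Among the neighbors of a covered type only its partner is covered. So the players who see the partner guess correctly and all others pass.
\end{proof}

\begin{lemma}\label{flat}
Fix $q$, the probabilities $p_c$, and $v\in\Gamma$. As $N\to\infty$, the random type $n$ satisfies $\Prob(n\in S)-\Prob(n+v\in S)\to0$, uniformly over all sets $S$.
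\end{lemma}
\begin{proof}
It suffices to take $v=e_c-e_d$ with $c\neq d$. The ratio
\[
\rho=\frac{P_N(n+v)}{P_N(n)}=\frac{n_d\,p_c}{(n_c+1)\,p_d}
\]
tends to $1$ in probability, by the law of large numbers. The total variation distance between $P_N$ and its translate is $\E\max(1-\rho,0)$, which therefore tends to $0$.
\end{proof}

\begin{theorem}\label{limit}
For fixed $q$ and any fixed positive probabilities, $\Psi_N\to\delta_q$ as $N\to\infty$. In particular the limit does not depend on the probabilities.
\end{theorem}
\begin{proof}
Take a periodic induced matching. By Lemma~\ref{flat} the type is asymptotically equidistributed modulo the group of periods. All its coordinates are positive with probability tending to $1$. So Lemma~\ref{match} gives $\liminf\Psi_N\ge\delta_q$.

For the other inequality, fix a positive integer $L$ and let
\[
Q=\{v\in\Gamma:0\le v_c<L\text{ for }c=0,\dots,q-2\}.
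\]
Let $W$ be the set of GOOD types of a strategy, with its induced matching, and let $z$ be an upper vertex. Keep only the matching edges whose upper end is in $z+Q$, and translate them by all elements of $(L+1)\Gamma$.

Upper ends in different copies differ by at least $2$ in some coordinate, so they have no common neighbor. We have thus made a periodic induced matching, and it follows that $|W\cap(z+Q)|\le\delta_q(L+1)^{q-1}$. By Lemma~\ref{flat},
\[
L^{q-1}\,\Prob(n\in W)=\sum_{v\in Q}\Prob(n+v\in W)+o(1)\le\delta_q(L+1)^{q-1}+o(1),
\]
uniformly over strategies. Let $N\to\infty$ and then $L\to\infty$.
\end{proof}

\section{Asymmetric Hat Game with many players and three colors}
Project $G_3$ along $(1,1,1)$. The three unit vectors become vectors of equal length at angles of $120$ degrees, so $G_3$ is the honeycomb lattice. Each edge lies on two hexagons, which we call its \emph{side} hexagons. Each of its two ends lies on one further hexagon, which we call an \emph{end} hexagon of the edge.

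\subsection{Optimal winning probability}
Fix a periodic induced matching in $G_3$.

\begin{definition}
An edge is empty if neither end is covered. A hexagon is alternating if its vertices are alternately covered and uncovered.
\end{definition}

We count everything modulo the group of periods. If there are $h$ upper vertices, then there are $3h$ edges and $h$ hexagons. Let there be $m$ matching edges, $t$ empty edges and $k$ alternating hexagons. The density is $m/h$.

\begin{lemma}\label{runs}
$t=3h-5m$ and $4m\le2h+k$.
\end{lemma}
\begin{proof}
Each of the $2m$ covered vertices has two uncovered neighbors. So $4m$ edges have exactly one covered end, and $3h=m+4m+t$.

Call a maximal path of covered vertices along the boundary of a hexagon a \emph{run}. A matching edge gives one run in each of its two side hexagons and one in each of its two end hexagons. Every run arises exactly once in this way, so there are $4m$ runs. An alternating hexagon has three runs, and any other hexagon has at most two.
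\end{proof}

\begin{lemma}\label{charge}
$k\le t$.
\end{lemma}
\begin{proof}
Each alternating hexagon will put three tokens on empty edges, and no edge will receive more than three.

Let $H=v_0v_1\dots v_5$ be alternating, with $v_0,v_2,v_4$ covered and indices taken modulo $6$. Let $u_i$ be the neighbor of $v_i$ outside $H$. For even $j$, the partner of $v_j$ must be $u_j$. For each odd $i$ we place one token.

\emph{First kind: $u_i$ is uncovered.} The token goes to the empty edge $v_iu_i$. Note that $H$ is an end hexagon of this edge.

\emph{Second kind: $u_i$ is covered.} The neighbors of $u_i$ are $v_i$, its partner $u_i'$, and an uncovered vertex $a$. The hexagon through the path $a\,u_i\,v_i$ has the form
\[
F=a\,u_i\,v_i\,v_j\,u_j\,b,\qquad j=i\pm1.
\]
The vertex $b$ is a neighbor of $u_j$ other than its partner, so $b$ is uncovered. The token goes to the empty edge $ab$, which has $F$ as a side hexagon.

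Now fix an empty edge. It gets at most one token of the first kind from each of its two end hexagons.

It also gets at most one token of the second kind through each side hexagon $F$. Indeed, starting next to $a$, the other four vertices of $F$ read
\[
\text{covered, uncovered, covered, covered.}
\]
This sequence differs from its reverse, so it determines which end of the edge is $a$. It then determines $v_i$ and $v_j$, and $H$ is the other hexagon on the edge $v_iv_j$.

If the edge has no token of the second kind, it has at most two tokens. Suppose it has one. Its end hexagon at $a$ is the hexagon other than $F$ on the edge $au_i$, so it contains the matching edge $u_iu_i'$. That hexagon is not alternating. So there is at most one token of the first kind, and there are at most three in all.
\end{proof}

\begin{theorem}\label{three}
For three colors with any fixed positive probabilities, the optimal winning probability of an anonymous strategy satisfies
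\[
\lim_{N\to\infty}\Psi_N=\delta_3=\frac59 .
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{runs} and~\ref{charge} give $4m\le2h+t=5h-5m$. So $m/h\le\frac59$, and $\lim\Psi_N=\delta_3\le\frac59$ by Theorem~\ref{limit}. The strategy of Theorem~\ref{modthree} below gives equality.
\end{proof}

\subsection{Optimal strategy}
We state the strategy for any number of colors.

\begin{definition}
In the modulo 3 rule, a player with view $y$ looks for the first color $c\le q-2$ with $y_c\not\equiv2\pmod3$. He guesses $c$ if $y_c\equiv0$ and passes if $y_c\equiv1$. If there is no such color, he guesses $q-1$.
\end{definition}

For three colors the decision matrix is as follows, where a blank means pass:
\begin{center}
\begin{tabular}{|c|ccc|}
\hline
 & $y_1\equiv0$ & $y_1\equiv1$ & $y_1\equiv2$\\
\hline
$y_0\equiv0$ & 0 & 0 & 0\\
$y_0\equiv1$ &  &  & \\
$y_0\equiv2$ & 1 &  & 2\\
\hline
\end{tabular}
\end{center}
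With $N=3$ each player therefore uses the row
\begin{center}
\begin{tabular}{|ccccccccc|}
\hline
00&01&02&10&11&12&20&21&22\\
\hline
1& & & &0&0& &0&0\\
\hline
\end{tabular}
\end{center}
which is van Uem's strategy for region C.

\begin{theorem}\label{modthree}
For fixed $q$ and any fixed positive probabilities, the winning probability of the modulo 3 rule tends to $\frac12(1+3^{1-q})$ as $N\to\infty$. For $q=3$ this is $\frac59$.
\end{theorem}
\begin{proof}
We may assume that every color occurs in the type $n$, since this has probability tending to $1$. Let $c$ be the first color $\le q-2$ with $n_c\not\equiv2$, and put $c=q-1$ if there is none. A player wearing a color $d<c$ sees $y_d\equiv1$ and passes. There are three cases.
\begin{itemize}
\item If $c=q-1$, the players wearing $c$ guess $c$. So $n$ is GOOD.
\item If $c\le q-2$ and $n_c\equiv1$, the players wearing $c$ guess $c$, and those wearing a later color pass. So $n$ is GOOD.
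\item If $c\le q-2$ and $n_c\equiv0$, the players wearing $q-1$ guess $c$. So $n$ is BAD.
\end{itemize}
By Lemma~\ref{flat}, $(n_0,\dots,n_{q-2})$ is asymptotically uniform modulo $3$. So the winning probability tends to
\[
3^{1-q}+\sum_{j=1}^{q-1}3^{-j}=\tfrac12(1+3^{1-q}).\qedhere
\]
\end{proof}

\section{Asymmetric Hat Game with any number of colors}
In this section $N$ is arbitrary, and we also allow countably many colors $0,1,2,\dots$. Let $p_{\max}=\max_cp_c$, and let $w_c=p_c/(1-p_c)$ be the odds of color $c$. For a type or a view $z$ put
\[
X(z)=\min_c\frac{\max(z_c,1)}{Nw_c},\qquad
Y(z)=\min_c\frac{2\lfloor z_c/2\rfloor+1}{Nw_c}.
\]
Both minima are attained, because $w_c\to0$ if there are infinitely many colors. They are small when some color occurs much less often than expected. Comparing numerators gives
\[
X\le Y\le\tfrac32X.
\]
When no argument is written, $X$ and $Y$ are evaluated at the random type $n$.

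\subsection{Bounds on the winning probability}
For a view $y$ and a color $c$, let $U(y,c)$ be the event that the type is $y+e_c$. Let $V(y,c)$ be the event that player 1 sees $y$ and does not wear $c$. These two events are disjoint. Put $\xi=(y_c+1)/(Nw_c)$. By~\eqref{mult} we have $\Prob(V(y,c))=\xi\,\Prob(U(y,c))$, so
\begin{equation}\label{share}
\Prob\big(U(y,c)\big)=\frac{\Prob\big(U(y,c)\cup V(y,c)\big)}{1+\xi}.
\end{equation}
The next lemma sharpens the counting bound of Lenstra and Seroussi~\cite{HL} in the anonymous case, where all players of one color have to guess together.

\begin{lemma}\label{upper}
$\displaystyle\Psi_N\le\E\,\frac1{1+X}$.
\end{lemma}
\begin{proof}
For each GOOD type choose a pair $(y,c)$ as in the proof of Lemma~\ref{match}. The events $U(y,c)$ partition the event that the team wins. The events $V(y,c)$ are pairwise disjoint, since the chosen views are distinct, and the team loses on each of them. On $U(y,c)\cup V(y,c)$ we have $n_c\le y_c+1$, and hence $X\le\xi$. Now sum~\eqref{share} over the chosen pairs.
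\end{proof}

\begin{theorem}\label{fixedq}
For every finite $q\ge2$,
\[
\frac{1+3^{1-q}}2\le\delta_q\le\frac q{2q-1}.
\]
\end{theorem}
\begin{proof}
Theorems~\ref{limit} and~\ref{modthree} give the lower bound. For the upper bound, Theorem~\ref{limit} allows us to take equal probabilities. Then $X\to1-\frac1q$ in probability, and Lemma~\ref{upper} applies.
\end{proof}

For $q=2$ both bounds equal the value $\frac23$ of~\cite{HL}. For $q=3$ the lower bound is exact by Theorem~\ref{three}. We do not know whether it is exact for any $q\ge4$.

\subsection{Near-optimal strategy}
In the Sainte-Lagu\"e (or Webster) method of apportionment, the next seat goes to the party with the largest quotient $w/(2j+1)$, where $w$ is its number of votes and $j$ the number of seats it already has~\cite{BY}. We take the colors as parties and the odds as votes. Each pair of hats of a color counts as one seat.

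\begin{definition}
Let $\sigma(z)$ be the first color that attains the minimum in $Y(z)$. In the Sainte-Lagu\"e rule, a player with view $y$ guesses $\sigma(y)$ if he sees an even number of hats of that color, and passes otherwise. The winning probability of this rule is $S_N$.
\end{definition}

For $N=q=3$, with $p_0\ge p_1\ge p_2$ and $3w_1>w_0$, this is again the strategy of region C. These inequalities hold throughout that region.

\begin{lemma}\label{rule}
Let $R$ be the event that, under the Sainte-Lagu\"e rule, the team loses and player 1 passes. Then
\begin{equation}\label{exact}
1-S_N=\E\,\frac Y{1+Y}+\E\,\frac{\mathbf 1_R}{1+Y}.
\end{equation}
Moreover $\Prob(R)\le p_{\max}$, and on $R$ the color $c$ of player 1 satisfies $n_c\le2Nw_cY$.
\end{lemma}
\begin{proof}
Adding a hat never decreases a quotient in the definition of $Y$. The quotient of $c$ changes only when we add color $c$ to an odd count. So for a view $y$ with $\sigma(y)=c$,
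\begin{equation}\label{stable}
\sigma(y+e_d)=c\ \text{ and }\ Y(y+e_d)=Y(y)\qquad\text{if $d\ne c$ or $y_c$ is even.}
\end{equation}

We first show that a type $n$ with $\sigma(n)=c$ is GOOD exactly when $n_c$ is odd. By~\eqref{stable}, any player who guesses must guess $c$, and he sees an even number of hats of that color. So all guesses are right if $n_c$ is odd, and all are wrong if $n_c$ is even. If $n_c$ is odd, removing a hat of color $c$ changes no quotient, so the players wearing $c$ do guess. This proves the claim.

It follows that $y\mapsto y+e_{\sigma(y)}$ is a bijection from the views on which a player guesses to the GOOD types. For these views, the events $U(y,\sigma(y))$ partition the event that the team wins. The events $V(y,\sigma(y))$ partition the event that the team loses and player 1 guesses. On both events belonging to $y$ we have $Y=Y(y)=\xi$, by~\eqref{stable}. Summing~\eqref{share} gives
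\[
S_N=\E\,\frac{1-\mathbf 1_R}{1+Y},
\]
which is~\eqref{exact}.

On $R$, let $y$ be the view of player 1 and let $c=\sigma(y)$. He passes, so $y_c$ is odd. If he wore a color other than $c$, then~\eqref{stable} would make the type GOOD. So he wears $c$. His hat is independent of his view, and therefore $\Prob(R)\le p_{\max}$. Finally, on $R$,
\[
n_c=y_c+1\le2y_c=2Nw_cY(y)\le2Nw_cY(n).\qedhere
\]
\end{proof}

\begin{theorem}\label{general}
Let $\Lambda=\E\frac X{1+X}$. For every $N$ and every distribution of the colors,
\begin{equation}\label{sandwich}
\E\,\frac1{1+Y}-p_{\max}\le S_N\le\Psi_N\le\E\,\frac1{1+X},
\end{equation}
and
\[
\Lambda\le1-\Psi_N\le1-S_N\le\tfrac32\Lambda+p_{\max}.
\]
If $p_{\max}\le\frac12$, then also $1-S_N\le\frac{15}2\Lambda$. In that case the Sainte-Lagu\"e rule loses at most $\frac{15}2$ times as often as any anonymous strategy.
\end{theorem}
\begin{proof}
Lemmas~\ref{upper} and~\ref{rule} give~\eqref{sandwich}. From $X\le Y\le\frac32X$ we get $\E\frac Y{1+Y}\le\frac32\Lambda$, and the second display follows.

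Given the type $n$, player 1 wears $c$ with probability $n_c/N$. Sum this over the colors with $n_c\le2Nw_cY$. By Lemma~\ref{rule},
\[
\Prob(R\mid n)\le2Y\sum_cw_c\le\frac{2Y}{1-p_{\max}}.
\]
If $p_{\max}\le\frac12$, then~\eqref{exact} gives $1-S_N\le5\,\E\frac Y{1+Y}\le\frac{15}2\Lambda$.
\end{proof}

\subsection{Infinitely many colors}
With a fixed finite set of colors, the limit of $\Psi_N$ is at most $\frac23$. A long tail of rare colors can raise it to $1$.

We use two standard tools, here and in section 5. Let $I(x)=1-x+x\log x$, which decreases strictly from $1$ to $0$ on $[0,1]$. A binomial variable $Z$ with mean $\mu$ satisfies the Chernoff bound~\cite[Theorem 2.1]{JLR}
\begin{equation}\label{chernoff}
\Prob(Z\le x\mu)\le e^{-\mu I(x)}\qquad(0<x<1).
\end{equation}
Next, for $c\neq d$ the events $\{n_c\le j\}$ and $\{n_d\le j\}$ have nonpositive covariance, because $\Prob(n_d\le j\mid n_c)$ is nondecreasing in $n_c$. So for any finite set $C$ of colors, Chebyshev's inequality gives
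\begin{equation}\label{cheb}
\Prob(n_c>j\text{ for all }c\in C)\le\Big(\sum_{c\in C}\Prob(n_c\le j)\Big)^{-1}.
\end{equation}

\begin{theorem}\label{zipf}
Fix a distribution with $p_c\sim Kc^{-\alpha}$ as $c\to\infty$, where $K>0$ and $\alpha>1$. As $N\to\infty$, both $1-\Psi_N$ and $1-S_N$ are asymptotic to $\alpha/\log N$.
\end{theorem}
\begin{proof}
Put $\theta=(\log N)/\alpha$ and fix $0<\varepsilon<1$. Call $c$ \emph{heavy} if $Nw_c>(1+\varepsilon)\theta$. There are $O(N^{1/\alpha})=O(e^\theta)$ heavy colors, and for large $N$ each has $Np_c\ge(1+\frac\varepsilon2)\theta$. Choose $x\in(0,1)$ with $(1+\frac\varepsilon2)I(x)>1$. By~\eqref{chernoff}, outside an event of probability $o(1/\theta)$,
\begin{equation}\label{heavy}
\frac{n_c}{Nw_c}\ge x(1-p_{\max})\qquad\text{for all heavy }c.
\end{equation}
For large $N$, \eqref{heavy} implies $X\ge\frac1{(1+\varepsilon)\theta}$. Lemma~\ref{upper} then gives
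\[
1-\Psi_N\ge\frac{1-o(1)}{(1+\varepsilon)\theta}.
\]

For the other direction, consider the colors with $(1-\varepsilon)\theta\le Np_c\le(1-\frac\varepsilon2)\theta$. Their number has order $(N/\theta)^{1/\alpha}=e^{\theta-o(\theta)}$. Each is absent with probability $(1-p_c)^N\ge(1-o(1))e^{-(1-\varepsilon/2)\theta}$. By~\eqref{cheb}, one of them is absent outside an event of probability $o(1/\theta)$, and then
\begin{equation}\label{small}
Y\le\frac1{(1-\varepsilon)\theta}.
\end{equation}
If~\eqref{heavy} and~\eqref{small} hold and $N$ is large, no heavy color has $n_c\le2Nw_cY$. By Lemma~\ref{rule}, $R$ can then occur only if player 1 wears a color that is not heavy. These colors have total probability $O((\theta/N)^{1-1/\alpha})$. So $\Prob(R)=o(1/\theta)$, and~\eqref{exact} gives
\[
1-S_N\le\frac{1+o(1)}{(1-\varepsilon)\theta}.
\]
Since $S_N\le\Psi_N$ and $\varepsilon$ is arbitrary, the theorem follows.
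\end{proof}

\section{Symmetric Hat Game}
Now there are $q$ equally likely colors, with $q$ large. Put $\lambda=N/(q-1)$, and let $\kappa=\min_cn_c$ be the number of hats of the scarcest color. Then
\[
X=\frac{\max(\kappa,1)}\lambda,\qquad Y=\frac{2\lfloor\kappa/2\rfloor+1}\lambda.
\]
A color is absent with probability $(1-\frac1q)^N\ge e^{-\lambda}$, so~\eqref{cheb} gives
\begin{equation}\label{absent}
\Prob(\kappa\ge1)\le e^\lambda/q.
\end{equation}

\begin{lemma}\label{uniform}
Uniformly in $N$, both $\Psi_N$ and $S_N$ equal
\[
\E\,\frac\lambda{\lambda+\max(\kappa,1)}+O\Big(\frac1{\log q}\Big).
\]
\end{lemma}
\begin{proof}
By~\eqref{sandwich} it suffices to bound $D=\E\big(\frac1{1+X}-\frac1{1+Y}\big)$. We always have $Y-X\le1/\lambda$, so $D\le2/\log q$ if $\lambda\ge\frac12\log q$. We also have $X=Y$ when $\kappa=0$. So if $\lambda<\frac12\log q$, then $D\le q^{-1/2}$ by~\eqref{absent}.
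\end{proof}

Define $x(s)=0$ for $0\le s\le1$ and $x(\infty)=1$. For $1<s<\infty$, let $x(s)$ be the solution in $(0,1)$ of
\[
1-x+x\log x=\frac1s.
\]
The next lemma is a classical occupancy estimate. We include its short proof.

\begin{lemma}\label{scarce}
If $q\to\infty$, $\lambda\to\infty$ and $\lambda/\log q\to s\in[0,\infty]$, then $\kappa/\lambda\to x(s)$ in probability.
\end{lemma}
\begin{proof}
Let $\mu=N/q$, so that $\mu\sim\lambda$ and $0\le\kappa\le\mu$. If $0<x<x(s)$, then $sI(x)>1$, and~\eqref{chernoff} gives $\Prob(\kappa\le x\mu)\le qe^{-\mu I(x)}\to0$.

If $x(s)<x<1$, then $s$ is finite and $sI(x)<1$. Put $j=\lfloor x\mu\rfloor$. Since $\mu=O(\log q)$, the binomial formula and Stirling's formula give
\[
\Prob(n_c=j)\sim e^{-\mu}\frac{\mu^j}{j!}=e^{-\mu I(x)+o(\mu)}=q^{-sI(x)+o(1)}.
\]
So $q\,\Prob(n_c\le j)\to\infty$, and $\Prob(\kappa>j)\to0$ by~\eqref{cheb}.
\end{proof}

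\begin{theorem}\label{sym}
Consider $q$ equally likely colors and $N=N(q)$ players, and let $q\to\infty$. The table gives the limit of $\Psi_N$. In each row the Sainte-Lagu\"e rule attains the same limit.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|}
\hline
Region & Limit\\
\hline
$N/q\to a$, \ $0\le a<\infty$ & $\frac a{1+a}$\\
\hline
$N/q\to\infty$, \ $N\le(1+o(1))\,q\log q$ & $1$\\
\hline
$N/(q\log q)\to s$, \ $1<s<\infty$ & $\frac1{1+x(s)}$\\
\hline
$N/(q\log q)\to\infty$ & $\frac12$\\
\hline
\end{tabular}
\end{center}
Moreover,
\[
\sup_N\Psi_N=1-\frac{1+o(1)}{\log q},
\]
and any team sizes with $1-\Psi_N\sim1/\log q$ satisfy $N\sim q\log q$.
\end{theorem}
\begin{proof}
The first row follows from Lemma~\ref{uniform} and~\eqref{absent}. The other rows follow from Lemmas~\ref{uniform} and~\ref{scarce}. In the second row we pass to subsequences on which $\lambda/\log q$ converges.

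Fix $0<\varepsilon<1$ and choose $N$ with $\lambda\sim(1-\varepsilon)\log q$. By~\eqref{sandwich} and~\eqref{absent},
\[
1-\Psi_N\le\frac1\lambda+\frac{e^\lambda}q+\frac1q=\frac{1+o(1)}{(1-\varepsilon)\log q}.
\]
So the infimum over $N$ of $1-\Psi_N$ is at most $(1+o(1))/\log q$.

Conversely, take any team sizes with $1-\Psi_N\le(1+o(1))/\log q$. The last two rows of the table, applied to subsequences, force $\lambda\le(1+o(1))\log q$. Since $X\ge1/\lambda$, Lemma~\ref{upper} gives $1-\Psi_N\ge1/(1+\lambda)$. Together these inequalities give $1-\Psi_N\sim1/\log q$ and $\lambda\sim\log q$.
\end{proof}

The first row is the range that Tantipongpipat~\cite{TA} studied for unrestricted strategies. In the first two rows the limit equals that of the upper bound $\frac N{N+q-1}$ of~\cite{HL}, so in the limit the players lose nothing by being indistinguishable. Beyond $q\log q$ the two games separate. Distinguishable players can agree to ignore part of the team, so extra players never hurt them. Indistinguishable players cannot, and as the team grows further their best winning probability falls from $1$ to $\frac12$.

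\end{document}
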